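# Near-Optimal Entropy Rate Superpixel Segmentation on Pixel Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tuzel, Ramalingam and Chellappa segment an image into $K$ superpixels by maximizing the entropy rate of a random walk plus $\lambda$ times a balancing term. They prove an approximation ratio of $1/2$, and general submodular maximization gives $1-1/e$. We show that on the 8-connected pixel grid, with arbitrary nonnegative weights, the ratio $1-\varepsilon$ is achievable in deterministic polynomial time for every fixed $\varepsilon>0$. Moreover, for all $K$ and $\lambda$, the total error is at most $\varepsilon$ times the entropy rate of the optimum, so it does not scale with the balancing term. If the image has $n$ pixels, both sides are at least $1+8/\varepsilon$, and $K\le\varepsilon^2n/64$, then the running time is linear in $n$ and the superpixel sizes differ by at most one. The ratio $1-\varepsilon$ extends to voxel grids and to graphs excluding a fixed minor. Unless P = NP, the cycle-free problem has no fully polynomial scheme on weighted pixel grids and no approximation scheme on arbitrary graphs.

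## 1. Introduction

Many vision systems begin by grouping pixels into small connected regions called superpixels. The entropy rate method of Liu et al. [1] is a widely used way to do this. It selects edges of the pixel grid so as to maximize $\mathcal F=\mathcal H+\lambda\mathcal B$, where the entropy rate $\mathcal H$ rewards homogeneous regions and the balancing term $\mathcal B$ rewards similar sizes. Their greedy algorithm attains half of the optimal gain $\mathcal F(A)-\mathcal F(\emptyset)$ over cycle-free edge sets $A$.

We would like a guarantee for this objective to have three further properties:

- The error should be as small as the user requests.
- The guarantee should say something about balance. As Section 3.1 shows, a constant ratio does not do so when $K\ll n$.
- The guarantee should also cover the problem as first posed in [1], where cycles are allowed.

In this paper we obtain all three on rectangular 8-connected grids, the graphs used in [1]. We compute an edge set $A$ with exactly $K$ components such that

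$$
\mathcal H(A)+\lambda\mathcal B(A)\ \ge\ (1-\varepsilon)\,\mathcal H(O)+\lambda\mathcal B(O)\qquad\text{for every feasible }O. \tag{1}
$$

Cutting the image into strips costs little entropy rate. However, it also splits superpixels, which changes their number and their sizes, and (1) allows no error in the balancing term. Most of our work goes into repairing the superpixels at no cost in that term.

### 1.1. Related Work

The ratio $1/2$ in [1] and in its journal version [2] comes from the greedy analysis of Fisher, Nemhauser and Wolsey [3]. Călinescu et al. [4] achieve $1-1/e$ for any monotone submodular function under a matroid constraint. This is the best published ratio we know of that applies to the objective for all parameters, even on grids. Sviridenko, Vondrák and Ward [5] improve it for functions of curvature below one. The entropy rate of a loopless graph has curvature one, because deleting a single edge from the full edge set leaves it unchanged. Peng et al. [6] optimize the entropy rate with Borůvka's algorithm in order to obtain a segmentation hierarchy.

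We use several known tools. Deleting shifted families of lines is due to Baker [7] and to Hochbaum and Maass [8]. The corresponding decomposition for excluded minors is due to DeVos et al. [9] and Demaine et al. [10]. The marginal weights of Lemma 1 go back to Edmonds [11], and our dynamic program follows the standard pattern [12]. Filling a grid strip by strip to obtain equal areas appears in the work of Christou and Meyer [13].

Shifting and dynamic programming suffice for the plain ratio $1-\varepsilon$. The stronger bound (1) rests on Theorems 1–3, which are new to our knowledge.

### 1.2. Contribution

- We give a polynomial-time approximation scheme satisfying (1) on 8-connected grids, for all nonnegative weights and all $K$ and $\lambda$, with or without the cycle-free constraint (Theorem 4).
- When both sides of the image are at least $1+8/\varepsilon$ and $K\le\varepsilon^2n/64$, the scheme takes linear time for fixed $\varepsilon$ and returns sizes that differ by at most one.
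- We obtain the ratio $1-\varepsilon$ on grids of any fixed dimension and on graphs excluding a fixed minor (Theorem 5).
- For the cycle-free problem, we rule out a fully polynomial scheme on weighted grids and any scheme on general graphs, unless P = NP (Theorem 6).

Section 2 fixes notation. Section 3 states the problem and the structural results, and Section 4 gives the algorithms. Section 5 treats hardness and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. Preliminaries

**Graphs:** $G=(V,E)$ is a simple graph with $n$ vertices and nonnegative weights $w_e$. The set of edges at $v$ is $\delta(v)$. The components of $A\subseteq E$ are those of $(V,A)$, and $N_A$ is their number. For $m:E\to\mathbb R$ we write $m(A)=\sum_{e\in A}m(e)$.

**Pixel grids:** The $P\times Q$ grid has $P$ rows, $Q$ columns and $n=PQ$ pixels. Horizontal, vertical and diagonal neighbors are adjacent. *Row gap* $i$ lies between rows $i$ and $i+1$, and column gaps are defined likewise. An edge crosses at most one gap of each kind. A set of row gaps divides the grid into *strips*. Relative to a row gap, the rows on either side have *depth* $1,2,\dots$, counted away from the gap. The *bridge* of a row gap is the vertical edge crossing it in column $Q$.

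**Computation:** Logarithms are natural, and $\eta(x)=-x\ln x$ with $\eta(0)=0$. In running times, arithmetic operations and logarithms have unit cost.

**Submodularity:** A set function is submodular if the gain from adding an element can only shrink as the set grows. We use this property through the following lemma.

**Lemma 1.** *Let $g:2^E\to\mathbb R$ be monotonically increasing and submodular with $g(\emptyset)=0$, and let $O\subseteq E$. There are weights $m\ge0$ with $m(E)=g(O)$ such that $g(A)\ge g(O)-m(O\setminus A)$ for all $A\subseteq E$.*

*Proof.* List $O$ as $e_1,\dots,e_k$. Let $m(e_i)$ be the gain from adding $e_i$ to $\{e_1,\dots,e_{i-1}\}$, and let $m=0$ outside $O$. If we build $A\cap O$ in the same order, each element $e$ gains at least $m(e)$. Hence $g(A)\ge g(A\cap O)\ge m(A\cap O)$. ∎

We call $m$ the *marginal weights* of $O$. They refer to $g=\mathcal H$ unless stated otherwise.

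## 3. Problem Formulation

### 3.1. Objective Function

Let $w_v$ be the total weight at $v$, including a self loop if one is given, and let $w_T=\sum_vw_v>0$. Put $\mu_v=w_v/w_T$ and $p_{v,e}=w_e/w_v$, with $p_{v,e}=0$ if $w_v=0$. The two terms of [1] are

$$
\mathcal H(A)=\sum_v\mu_v\Big[\sum_{e\in A\cap\delta(v)}\eta(p_{v,e})+\eta\Big(1-\sum_{e\in A\cap\delta(v)}p_{v,e}\Big)\Big], \tag{2}
$$

$$
\mathcal B(A)=\sum_S\eta\Big(\frac{|S|}n\Big)-N_A=\ln n-\frac{\Phi(A)}n-N_A,\qquad \Phi(A)=\sum_S|S|\ln|S|, \tag{3}
$$

where $S$ runs over the components of $A$. Both $\mathcal H$ and $\mathcal B$ are monotonically increasing and submodular [1, Theorems 1 and 2], and $\mathcal H(\emptyset)=0$.

Given $1\le K\le n$ and $\lambda\ge0$, the *unrestricted problem* is to maximize $\mathcal F=\mathcal H+\lambda\mathcal B$ subject to $N_A\ge K$. The *cycle-free problem* also requires $A$ to be a forest. The bound in [1] concerns the second problem.

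Since $\mathcal F$ can be negative, ratios refer to $\hat{\mathcal F}(A)=\mathcal F(A)-\mathcal F(\emptyset)$. We have $\hat{\mathcal F}\ge\mathcal H$, so (1) implies $\hat{\mathcal F}(A)\ge(1-\varepsilon)\hat{\mathcal F}(O)$.

Inequality (1) is considerably stronger than this ratio. When $N_A=K$,

$$
\hat{\mathcal F}(A)=\mathcal H(A)+\lambda\sum_S\eta(|S|/n)+\lambda(n-K-\ln n).
$$

The middle term lies between $0$ and $\lambda\ln K$, and the last term does not depend on $A$. For $K\ll n$, any fixed fraction of the last term exceeds the whole range of the middle one. A constant ratio therefore places no restriction on balance, whereas in (1) the last term cancels.

### 3.2. Large Superpixels

When the average size is large, equal sizes can be imposed cheaply.

**Theorem 1.** *Let $G$ be the $P\times Q$ grid with $P,Q\ge2$, let $s=n/K\ge25$, and let $m\ge0$ be edge weights. In $O(n)$ time one can partition the pixels into $K$ connected sets of size $\lfloor s\rfloor$ or $\lceil s\rceil$, such that the edges between different sets have total weight at most*

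$$
\Big(\frac4{\sqrt s}+\frac1{P-1}+\frac1{Q-1}\Big)\,m(E).
$$

The idea is to order the pixels cyclically so that most of the weight is on edges whose ends are close in the order. We then cut the order into equal arcs at the best rotation. See Appendix A.

### 3.3. Small Superpixels

When the average size is bounded, Theorem 1 no longer gives a small error, and we modify the optimal solution instead. The first step removes its very large components.

**Theorem 2.** *Let $\sigma\ge64$ be an integer, $\ell=816\sigma^2$ and $c=51\sigma\ell^2$. Let $O$ be an edge set of a pixel grid with $N_O=K\ge n/\sigma$. There is an edge set $O'$ with $K$ components, each of size at most $c$, such that*

$$
\mathcal H(O')\ge(1-1/\sigma)\mathcal H(O)\qquad\text{and}\qquad\mathcal B(O')\ge\mathcal B(O).
$$

*If $O$ is a forest, so is $O'$.*

Splitting the large components improves the balance enough to pay for the merges that restore the count. See Appendix B.

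The second step separates the two sides of a row gap by a local change.

**Theorem 3.** *Let $c\ge1$ be an integer, and let $O$ be an edge set of a pixel grid whose components have size at most $c$. Fix a row gap with at least $3c$ rows on each side. There is an edge set $O'$ such that:*

1. *$N_{O'}=N_O$, all components of $O'$ have size at most $c$, and $\mathcal B(O')\ge\mathcal B(O)$;*
2. *no edge of $O'$ crosses the gap, except possibly the bridge;*
3. *every edge in exactly one of $O$ and $O'$ has both ends at depth less than $4c$.*

*If $O$ is a forest, so is $O'$.*

We clear a band around the gap and complete the fragments left on its border. We then level the free space until it has a Hamiltonian path, which can be cut into pieces of any required sizes. This step uses the diagonal edges of the grid. See Appendix C.

## 4. Optimization

### 4.1. Dynamic Programming

Suppose that each pair $(v,e)$ with $e\in\delta(v)$ carries an integer $k_{v,e}\ge0$, and that $\sum_ek_{v,e}\le D$ for every $v$, where $D\ge1$. The *load* of $v$ is $k_v(A)=\sum_{e\in A\cap\delta(v)}k_{v,e}$. We consider objectives

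$$
\sum_{e\in A}\alpha_e+\sum_vg_v(k_v(A))+\sum_S\gamma(|S|), \tag{4}
$$

with given numbers $\alpha_e$ and functions $g_v,\gamma$. On a pixel grid, $\mathcal F$ has this form with $D=255$. Indeed, if the edges at $v$ receive distinct powers of two, the load determines $A\cap\delta(v)$, and we take $\gamma(z)=\lambda(\eta(z/n)-1)$.

**Lemma 2.** *Let $G'$ be a spanning subgraph of $G$, given with a tree decomposition of width at most $h\ge2$ and $O(n)$ bags. One can maximize (4) over the edge sets, or the forests, of $G'$ with a prescribed number of components, each of size at most $c$, in time $(hcD)^{O(h)}n^3$. For a path decomposition the time is $(hcD)^{O(h)}n^2$. If $\gamma=0$ and the number and sizes of the components are unconstrained, the time is $(hD)^{O(h)}n$.*

We apply the lemma to *strip graphs*. These are obtained from the grid by choosing row gaps and deleting all edges that cross them, other than the bridges. If the strips have height at most $h$, the strip graph has a path decomposition of width $O(h)$. To build it, scan the strips from top to bottom and each strip from left to right. A bag holds two consecutive columns of the current strip (one if $Q=1$) and the bottom right pixel of the previous strip.

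### 4.2. Approximation Scheme

> **Algorithm 1.** *Data:* a weighted $P\times Q$ grid, $K$, $\lambda$, $\varepsilon$. *Result:* an edge set $A$.
>
> **Case 1: $\min(P,Q)<1+8/\varepsilon$.** Maximize $\mathcal F$ over feasible sets with exactly $K$ components, using Lemma 2 on the whole grid with $c=n$.
>
> **Case 2: otherwise, if $n/K\ge64/\varepsilon^2$.**
> 1. In the unrestricted problem, let $T=E$. In the cycle-free problem, let $h=\lceil4/\varepsilon\rceil$, form the strip graph of each residue class of row gaps modulo $h$, and let $T$ be a forest of largest entropy rate in any of these graphs.
> 2. Apply Theorem 1 to the marginal weights of $T$.
> 3. Keep the edges of $T$ that lie inside the parts. Within each part, add edges joining different components until the part is connected.
>
> **Case 3: otherwise.** Let $\sigma=\lceil64/\varepsilon^2\rceil$, take $c$ from Theorem 2, and let $L=\lceil16c/\varepsilon\rceil$. For each residue $a$ modulo $L$, let $G_a$ be the strip graph of the gaps $i\equiv a$ with $3c\le i\le P-3c$. Maximize $\mathcal F$ over the feasible sets in $G_a$ with exactly $K$ components, each of size at most $c$. Return the best set found.

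Our main result is the following.

**Theorem 4.** *Let $G$ be a $P\times Q$ pixel grid with nonnegative weights, and let $1\le K\le n$, $\lambda\ge0$ and $0<\varepsilon<1$. For both the cycle-free and the unrestricted problem, Algorithm 1 returns a feasible set $A$ with exactly $K$ components such that*

$$
\mathcal F(A)\ge\mathcal F(O)-\varepsilon\,\mathcal H(O)\qquad\text{for every feasible }O.
$$

*The running time is $n^{O(1/\varepsilon)}$ in Case 1, $(2/\varepsilon)^{O(1/\varepsilon)}n$ in Case 2, and $2^{\mathrm{poly}(1/\varepsilon)}n^2$ in Case 3. In Case 2 the output does not depend on $\lambda$, and its component sizes differ by at most one.*

Lemma 2 and Theorem 4 are proved in Appendix D.

### 4.3. Other Graphs

The plain ratio needs much less geometry.

**Theorem 5.** *Fix $0<\varepsilon<1$ and one of the following classes:*

- *connected graphs excluding a fixed minor;*
- *connected graphs given with vertices in $\mathbb Z^d$ and edges of $\ell_\infty$-length at most $\rho$, for fixed positive integers $d$ and $\rho$.*

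*On this class, for both problems and all nonnegative weights, $K$ and $\lambda$, a deterministic polynomial-time algorithm returns a feasible $A$ with exactly $K$ components and $\hat{\mathcal F}(A)\ge(1-\varepsilon)\hat{\mathcal F}(O)$ for every feasible $O$.*

The proof is in Appendix E.

## 5. Hardness

The next theorem shows that Theorem 4 cannot be made exact or fully polynomial. It also shows that some restriction on the graph is necessary.

**Theorem 6.** *Unless P = NP, the following hold for the cycle-free problem.*

1. *No algorithm achieves (1) on pixel grids in time polynomial in $n$ and $1/\varepsilon$, even for weights in $\{0,1\}$, $K=1$ and any fixed $\lambda\ge0$.*
2. *No polynomial-time algorithm has ratio $1-10^{-5}$ on cubic graphs with unit weights and $\lambda=0$.*

At a vertex with three equally weighted edges, the entropy is maximal exactly when at least two of them are selected. This ties the problem to Hamiltonian paths. See Appendix F.

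## 6. Conclusion

On pixel grids, the entropy rate objective can be optimized to any fixed accuracy, with an error that does not scale with the balancing term. The results are theoretical: the dependence on $\varepsilon$ is large, especially in Case 3, and we report no experiments. They do not improve the ratio of the greedy algorithm itself or the ratio on arbitrary graphs. It would be interesting to obtain (1) in near-linear time for every $K$.

## A. Proof of Theorem 1

We first build a cyclic order of the pixels and then choose where to cut it.

### A.1. The cyclic order

Let $L=\lceil\sqrt s\rceil$. The weight of a gap is the total weight of the edges crossing it. Select the lightest residue class of row gaps modulo $L$, which may be empty. If the number of selected gaps is even, switch the status of the lightest of all $P-1$ row gaps. The number of strips is now even, and each has height at most $2L$. Also select the lightest column gap, which divides the grid into a left and a right side. The edges crossing selected gaps weigh at most

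$$
\Big(\frac1L+\frac1{P-1}+\frac1{Q-1}\Big)m(E). \tag{5}
$$

A *segment* is the intersection of a strip with a column. We order the pixels segment by segment.

- On the right side, visit the strips from top to bottom, alternately moving away from and toward the column gap. List each segment from top to bottom.
- Then, on the left side, visit the strips from bottom to top, again alternately moving away from and toward the gap. List each segment from bottom to top.

Because the number of strips is even, each side ends next to the column gap, and the order closes up cyclically.

Two consecutive segments either lie side by side in one strip, or are stacked so that the last pixel of the first is adjacent to the first pixel of the second. In both cases, a whole segment together with a suffix of its predecessor or a prefix of its successor is connected. Thus every arc of the order that contains a whole segment is connected.

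An arc containing no whole segment has at most $4L-2$ pixels. For $s\ge25$ we have $\lfloor s\rfloor>s-1\ge4\sqrt s+3>4L-1$. Hence every arc with at least $\lfloor s\rfloor$ pixels is connected.

### A.2. The choice of cuts

Call the $n$ consecutive pairs in the order *links*, numbered $0,\dots,n-1$. An edge that crosses no selected gap has its ends in one segment, or in two consecutive side-by-side segments listed in the same direction. It therefore spans at most $2L+1$ links. Let $b_x$ be the total weight of such edges spanning link $x$. Then $\sum_xb_x\le(2L+1)m(E)$.

For $i\in\{0,\dots,n-1\}$, cut the links $\lfloor(i+jn)/K\rfloor$ for $j=0,\dots,K-1$. This produces $K$ arcs of size $\lfloor s\rfloor$ or $\lceil s\rceil$. Link $x$ is cut exactly when $i$ is congruent modulo $n$ to one of $xK,\dots,xK+K-1$, which happens for $K$ values of $i$. So for some $i$, the sum of $b_x$ over the cut links is at most $(2L+1)m(E)/s$.

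Every edge between different arcs crosses a selected gap or spans a cut link. The claimed bound now follows from (5) and

$$
\frac1L+\frac{2L+1}s\le\frac3{\sqrt s}+\frac3s\le\frac4{\sqrt s}.
$$

Each edge contributes to an interval of links, and each link contributes to a cyclic interval of values of $i$. Prefix sums therefore give all $b_x$, and then the best $i$, in $O(n)$ time. ∎

## B. Proof of Theorem 2

Call a component of $O$ *large* if it has more than $3\ell^2$ pixels. Let $M$ be the number of pixels in large components. We split these components and then restore the count.

### B.1. Splitting

For a residue $a$ modulo $\ell$, the row and column gaps congruent to $a$ divide the grid into blocks of at most $\ell^2$ pixels. Delete the edges of large components that join different blocks.

Each edge is deleted for at most two residues, and the large components contain at most $4M$ edges. By Markov's inequality, at most a third of the residues delete marginal weight more than $6\mathcal H(O)/\ell$, and at most a third delete more than $24M/\ell$ edges. Fix a residue that does neither.

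By Lemma 1, the remaining set has entropy rate at least $(1-6/\ell)\mathcal H(O)\ge(1-1/\sigma)\mathcal H(O)$. It has $K+t$ components, where $t\le24M/\ell$, and each has size at most $3\ell^2$.

Note that $\Phi$ is the sum, over all pixels, of the logarithm of the size of the pixel's component. For each of the $M$ pixels in large components, this size has dropped by a factor of at least three. So $\Phi$ has decreased by at least $M\ln3\ge M$.

### B.2. Merging

At most $n/(2\sigma)\le K/2$ components have more than $2\sigma$ pixels. Thus at least $K/2$ components have at most $2\sigma$ pixels, and each of these is adjacent in the grid to at most $16\sigma$ components. Choosing greedily among them, we find a pairwise nonadjacent family of size at least

$$
\frac K{2(16\sigma+1)}\ge\frac n{34\sigma^2}=\frac{24n}\ell\ge t.
$$

Take $t$ members of this family. Join each by one edge to an adjacent component, which necessarily lies outside the family. Call the result $O'$. These edges create no cycle, leave exactly $K$ components, and do not decrease $\mathcal H$.

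A component of size at most $3\ell^2$ has at most $24\ell^2$ neighbors. Hence all sizes in $O'$ are at most $3\ell^2+48\sigma\ell^2\le c$.

The derivative of $x\ln x$ is at most $1+\ln c$ on $[1,c]$, so each join raises $\Phi$ by at most $2\sigma(1+\ln c)$. The total increase is at most

$$
\frac{48\sigma M(1+\ln c)}\ell=\frac{1+\ln c}{17\sigma}\,M\le M,
$$

since $\ln c<18+5\ln\sigma$ and $\sigma\ge64$. Therefore $\Phi(O')\le\Phi(O)$, and (3) gives $\mathcal B(O')\ge\mathcal B(O)$. ∎

## C. Proof of Theorem 3

Call the vertex sets of the components *tiles*. Let $Z$ be the set of pixels of depth at most $3c$ on either side of the gap, and remove all tiles that meet $Z$. A tile spans at most $c$ rows, so the removed tiles lie at depth less than $4c$. We partition their union into the same number of new tiles, choosing first the sizes and then the shapes.

### C.1. The new sizes

For a removed tile $S$, call the connected components of the grid restricted to $S\setminus Z$ its *fragments*. Since $S$ is connected and meets $Z$, every fragment contains a pixel of depth $3c+1$. Choose one such pixel as its *anchor*. Distinct fragments have distinct anchors, so there are at most $2Q$ fragments in all.

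Call a tile *inner* if it is contained in $Z$. Every tile meeting the $2cQ$ pixels of depth at most $c$ is inner. So there are at least $2Q$ inner tiles.

Start with the list of sizes of the removed tiles. We modify this list and assign to each fragment its own entry, at least as large as the fragment.

Consider a removed tile with fragments of sizes $a_1,\dots,a_q$, where $q\ge1$. Its entry $z$ satisfies $z\ge a_1+\dots+a_q$. For $i=1,\dots,q-1$, take the entry $y$ of an inner tile not used before. The counts above guarantee that one exists.

- If $y\ge a_i$, assign $y$ to fragment $i$.
- If $y<a_i$, replace the pair $(y,z)$ by $(a_i,\ z-a_i+y)$ and assign the entry $a_i$ to fragment $i$.

After step $i$, the current entry $z$ is at least $a_{i+1}+\dots+a_q$. At the end, assign it to fragment $q$.

A replacement preserves the sum of the pair, and both new values lie in $[y,z]$. All entries therefore remain integers in $[1,c]$, and their number and total are unchanged. By convexity, the sum of $x\ln x$ over the list does not increase.

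### C.2. The new shapes

**Completing the fragments.** Extend each fragment to its assigned size by a vertical path from its anchor toward the gap. These paths have at most $c-1$ pixels. They are disjoint because the anchors on one side lie in different columns.

Call the remaining pixels of $Z$ *free*. On each side, the free pixels of a column occupy depths $1,\dots,u$, where the *length* $u$ of the column lies between $2c+1$ and $3c$. The unassigned entries sum to the number of free pixels. Each later tile uses one entry and that many free pixels, so an entry is available whenever a pixel is free.

**Leveling.** On each side, pair the columns as $(Q-1,Q),(Q-3,Q-2),\dots$, leaving column 1 unpaired if $Q$ is odd. Consider a pair with lengths $u$ and $u'$. List its free pixels by decreasing depth, with the left pixel first in a tie. Consecutive pixels in this list are adjacent in the 8-connected grid.

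Cut tiles of unassigned sizes from the front of the list until at least $|u-u'|$ pixels have been used. This uses fewer than $2c$ pixels. The free pixels of each column still form a nonempty range starting at depth 1, and the two lengths now differ by at most one.

**Filling.** On each side, traverse the free pixels from left to right as follows. If column 1 is unpaired, begin at its deepest free pixel and walk to depth 1. In each pair, walk along the left column from depth 1 to its deepest free pixel, step to the deepest free pixel of the right column, and walk back to depth 1. The middle step is an edge because the lengths differ by at most one.

This path visits every free pixel on its side and ends at depth 1 in column $Q$. The bridge joins the two paths into one. Cut that path into pieces whose sizes are the remaining entries.

Every new tile is connected without using any edge across the gap other than the bridge. Let $O'$ consist of the edges of $O$ in the tiles that were not removed, together with a spanning tree of each new tile that avoids the other crossing edges. Properties 2 and 3 hold by construction, and no cycle is created. Property 1 follows from Section C.1 and (3). ∎

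## D. Proof of Theorem 4

### D.1. Proof of Lemma 2

Convert the decomposition into a nice one with $O(hn)$ nodes and an empty root bag, in which each edge is introduced once [12]. A partial solution at a node is a set of edges introduced in its subtree. Its state records:

- the partition of the bag into classes connected by the partial solution;
- for each class, the number of forgotten vertices in its component, which must be at most $c$;
- the load of each bag vertex;
- the number of components that no longer meet the bag.

For each state we store the best total of $\alpha_e$ over chosen edges, $g_v$ over forgotten vertices, and $\gamma$ over components that no longer meet the bag.

An introduced vertex forms a new class with load zero. Choosing an introduced edge updates two loads and merges the classes of its ends. For forests, we forbid this choice when both ends are in one class. Forgetting a vertex adds its term $g_v$ and increases the forgotten count of its class. If it was the last bag vertex of that class, we check the size bound, add $\gamma$, and increase the component count.

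At a join node we merge the two partitions and add the loads and the counts. The union of two partial forests is a forest exactly when a certain bipartite multigraph is acyclic. Its nodes are the classes of the two partitions, and it has one edge for each bag vertex.

Every update depends only on the states, so the root holds the optimum for each component count. There are $(hcD)^{O(h)}n$ states per node. Join nodes examine pairs of states, and a path decomposition has no join nodes. This gives the first two time bounds. For the third, omit both kinds of counts from the state. ∎

### D.2. Proof of the guarantee

Let $O$ be feasible. Adding an edge between two components does not decrease $(1-\varepsilon)\mathcal H+\lambda\mathcal B$ and creates no cycle. We may therefore assume $N_O=K$.

**Case 1.** Scanning along the longer side gives a path decomposition of the grid of width $O(\min(P,Q))=O(1/\varepsilon)$. Lemma 2 finds an exact optimum in time $n^{O(1/\varepsilon)}$.

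**Case 2.** We first show that $\mathcal H(T)\ge(1-\varepsilon/4)\mathcal H(O)$. In the unrestricted problem this follows from monotonicity. In the cycle-free problem, each edge is missing from at most one of the $h$ strip graphs. By Lemma 1, one of them contains a subforest of $O$ with entropy rate at least $(1-1/h)\mathcal H(O)$, as required.

The partition from Theorem 1 cuts at most a fraction $\varepsilon/2+\varepsilon/8+\varepsilon/8$ of the marginal weight of $T$. The output contains all other edges of $T$, and it is a forest if $T$ is. By Lemma 1,

$$
\mathcal H(A)\ge(1-3\varepsilon/4)\mathcal H(T)\ge(1-\varepsilon)\mathcal H(O).
$$

By convexity, sizes that differ by at most one minimize $\Phi$ among all partitions into $K$ parts. Hence $\mathcal B(A)\ge\mathcal B(O)$, and (1) follows for every $\lambda$.

Computing $T$ takes at most $h$ applications of the last bound in Lemma 2, each with width $O(h)$. The other steps take $O(n)$ time.

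**Case 3.** Here $K\ge n/\sigma$. Theorem 2 gives a feasible set $O'$ with $K$ components of size at most $c$, such that $\mathcal B(O')\ge\mathcal B(O)$ and $\mathcal H(O')\ge(1-\varepsilon/2)\mathcal H(O)$.

For each residue $a$, start from $O'$ and apply Theorem 3 in turn at every gap defining $G_a$. Call the result $O_a$. The gaps are at least $L\ge16c$ rows apart, so a change at one gap affects no edge crossing another. Thus $O_a$ lies in $G_a$. It is feasible, has $K$ components of size at most $c$, and satisfies $\mathcal B(O_a)\ge\mathcal B(O)$.

A pixel has depth less than $4c$ relative to at most $8c$ gaps. Each edge of $O'$ is therefore missing from $O_a$ for at most $8c$ of the $L$ residues. By Lemma 1, some $a$ satisfies

$$
\mathcal H(O_a)\ge(1-8c/L)\mathcal H(O')\ge(1-\varepsilon/2)^2\mathcal H(O)\ge(1-\varepsilon)\mathcal H(O).
$$

The algorithm maximizes $\mathcal F$ over a family that contains $O_a$, so (1) holds.

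The strips of $G_a$ have height at most $L+6c\le2L$, and both $c$ and $L$ are polynomial in $1/\varepsilon$. Lemma 2 gives total time $L\,(cL)^{O(L)}n^2=2^{\mathrm{poly}(1/\varepsilon)}n^2$. ∎

## E. Proof of Theorem 5

The case $K=n$ is trivial, so assume $K<n$. Let $O$ be optimal and put $\mathrm{OPT}=\hat{\mathcal F}(O)$.

### E.1. Reducing the treewidth

Let $q=\lceil2/\varepsilon\rceil$. We compute a constant number of edge sets $X_a$ such that each $G-X_a$ has bounded treewidth and each edge lies in at most a $1/q$ fraction of the sets.

For a fixed excluded minor we use the theorem of [10]. It partitions the edges, in polynomial time, into $q$ sets such that deleting any one of them leaves treewidth $O(q)$.

For graphs in $\mathbb Z^d$, tile the lattice by cubes of side $d\rho q$ shifted by $(a,\dots,a)$, for $0\le a<d\rho q$. Let $X_a$ consist of the edges between different cubes. An edge lies in at most $d\rho$ of these sets, and the components of $G-X_a$ have bounded size.

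In both cases, tree decompositions of bounded width can be found in polynomial time [12]. The sets $O\setminus X_a$ are feasible. By Lemma 1 with $g=\hat{\mathcal F}$, one of them has value at least $(1-\varepsilon/2)\mathrm{OPT}$.

### E.2. Rounding the loads

Degrees may be unbounded, so we approximate $\mathcal F$ by a function of the form (4). Let $\theta=(\varepsilon/(12n))^2$.

At a vertex $v$, let $b$ be a heaviest edge. Let $p\le1/2$ be the largest value of $p_{v,e}$ over edges $e\ne b$, or zero if there are none. For $e\ne b$, put $k_{v,e}=\lfloor np_{v,e}/(\theta p)\rfloor$ if $p>0$ and $k_{v,e}=0$ otherwise. Put $k_{v,b}=1+\sum_{e\ne b}k_{v,e}$. Then $D=O(n^2/\theta)$. The load determines both whether $b$ is selected and the sum of $k_{v,e}$ over the other selected edges.

In the last term of (2), replace $p_{v,e}$ by $k_{v,e}\theta p/n$ for each $e\ne b$. The resulting objective has the form (4). The argument of $\eta$ stays in $[0,1]$ and moves by at most $\theta p$.

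We use the standard inequality $|\eta(x)-\eta(y)|\le\eta(|x-y|)$, valid for $x,y\in[0,1]$ with $|x-y|\le1/2$ [14, proof of Theorem 17.3.3]. Since $\eta$ is increasing on $[0,1/e]$ and $p\le\eta(p)/\ln2$, the error at $v$ is at most

$$
\mu_v\eta(\theta p)=\mu_v\big(\theta\eta(p)+p\,\eta(\theta)\big)\le\Big(\theta+\frac{\eta(\theta)}{\ln2}\Big)\mu_v\eta(p)\le3\sqrt\theta\ \mathrm{OPT}.
$$

The last step uses $\eta(\theta)\le(2/e)\sqrt\theta$. It also uses $\mu_v\eta(p)\le\mathrm{OPT}$, which holds because every single edge is feasible.

Summing over the vertices, the error is at most $\varepsilon\,\mathrm{OPT}/4$ for every edge set. By Lemma 2 with $c=n$, we can maximize the rounded objective over all graphs $G-X_a$ and all component counts at least $K$ in polynomial time. The maximizer has $\hat{\mathcal F}\ge(1-\varepsilon/2-2\cdot\varepsilon/4)\mathrm{OPT}$. Finally, join components until exactly $K$ remain, which does not decrease the objective. ∎

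## F. Proof of Theorem 6

Put $\beta=\frac23\ln2$. Suppose a vertex has three edges of weight one and no other weight, and that $j$ of these edges are selected. Its bracket in (2) equals $\psi(j)$, where

$$
\psi(0)=0,\qquad\psi(1)=\ln3-\beta,\qquad\psi(2)=\psi(3)=\ln3.
$$

Both reductions use the standard replacement of vertices by triangles and diamonds. The diamond replacement appears, for example, in [16].

### F.1. Pixel grids

The Hamiltonian cycle problem is NP-complete for finite induced subgraphs $\Gamma$ of the square lattice with maximum degree three [15]. We may assume that $\Gamma$ is connected and has minimum degree at least two. The rightmost vertex $v_0$ of its top row then has degree two.

Replace each lattice point of the bounding box of $\Gamma$ by a $3\times3$ cell with local coordinates $\{0,1,2\}^2$. For each edge of $\Gamma$, join the midpoints of the facing sides of the two cells, and call these pixels *terminals*. Add nothing inside the cell of $v_0$.

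Write $t_1=(0,1)$, $t_2=(1,2)$ and $t_3=(2,1)$. Up to rotation, the cell of every other vertex is of one of three types.

- **Terminals $t_1,t_3$.** Join $(1,1)$ and $(1,2)$ to each other and to both terminals.
- **Terminals $t_1,t_2$.** Join $(1,1)$ and $(0,2)$ to each other and to both terminals.
- **Terminals $t_1,t_2,t_3$.** With $x=(1,1)$ and $y=(2,2)$, add $t_1t_2$, $t_1x$, $t_2y$, $xy$, $xt_3$ and $yt_3$.

These edges and their ends form a subgraph $\Gamma'$ of the pixel grid. The two terminals of $v_0$ have degree one in $\Gamma'$, and all its other vertices have degree three.

In each of the three gadgets, any two terminals are joined by a path through all vertices of the gadget. In the third, these paths are $t_1xt_3yt_2$, $t_1t_2yxt_3$ and $t_2t_1xyt_3$. So a Hamiltonian cycle of $\Gamma$ gives a Hamiltonian path of $\Gamma'$. Conversely, a Hamiltonian path of $\Gamma'$ ends at the two terminals of $v_0$. It uses a positive even number of the at most three edges leaving each other gadget, hence exactly two. It therefore contracts to a Hamiltonian cycle of $\Gamma$.

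Give weight one to the edges of $\Gamma'$ and weight zero to all other grid edges, and let $K=1$. Every spanning tree has $\mathcal B=-1$, and only the degree-three vertices of $\Gamma'$ contribute to $\mathcal H$. Let $U=\mathcal H(E)\le\ln3$.

A spanning tree attains $U$ exactly when it has at least two edges of $\Gamma'$ at every degree-three vertex. Its edges in $\Gamma'$ then form a forest that covers those vertices and has at most two leaves, so they form a Hamiltonian path. Conversely, any Hamiltonian path of $\Gamma'$ extends to a spanning tree of the grid attaining $U$.

Every other spanning tree has $\mathcal H\le U-3\beta/w_T\le U-\beta/n$. For $\varepsilon=1/(3n)$ we have $\varepsilon U<\beta/n$. An algorithm satisfying (1) with this $\varepsilon$ thus finds a Hamiltonian path of $\Gamma'$ whenever one exists. This proves part 1.

### F.2. Cubic graphs

In the cubic $(1,2)$-TSP, the edges of a cubic graph $\Gamma$ on $N$ vertices have length one, and all other pairs have length two. It is NP-hard to approximate the shortest tour within any factor below $1141/1140$ [16, Theorem 2].

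Let $r$ be the least number of vertex-disjoint paths covering $\Gamma$, where single vertices count as paths. A shortest tour has length at least $N+r-1$. A cover by $r'$ paths gives a tour of length at most $N+r'$.

Replace each vertex of $\Gamma$ by a triangle, obtaining a cubic graph $G$ on $n=3N$ vertices. Give it unit weights and let $\lambda=0$. We have $\psi(j)\le\ln3+\beta(j-2)$ for $0\le j\le3$, with equality for $j=1,2$ and slack $\beta$ for $j=3$. So a forest $A$ with $n_3$ vertices of degree three satisfies

$$
\mathcal H(A)\le\ln3-\beta\,(2N_A+n_3)/n. \tag{6}
$$

An optimal path cover of $\Gamma$ lifts to a cover of $G$ by $r$ paths, each with at least three vertices. This forest has entropy rate $\ln3-2\beta r/n$.

Run an algorithm of ratio $1-\varepsilon$ for every $K$. For $K=r$, its output $A$ satisfies, by (6),

$$
2(N_A-r)+n_3\le\frac{\varepsilon n\ln3}\beta\le9\varepsilon N.
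$$

Since $N_A\ge r$, deleting one edge at each vertex of degree three leaves a cover of $G$ by at most $N_A+n_3\le r+9\varepsilon N$ paths.

We now make each triangle $xyz$ a subpath of the cover.

- If the cover uses exactly one triangle edge, say $xy$, delete the outside edge at $z$ if it is present, and replace $xy$ by $xz$ and $zy$.
- If it uses no triangle edge, delete the outside edges at $y$ and $z$ if they are present, and add $xy$ and $yz$.

Each operation yields a path cover with no fewer edges, hence no more paths, and changes no edge of another triangle. Contracting the triangles now gives a cover of $\Gamma$ by at most $r+9\varepsilon N$ paths.

The best tour obtained over all $K$ is therefore within a factor $1+9\varepsilon+1/N$ of optimal. For $\varepsilon=10^{-5}$ and $N\ge10^5$, this is at most $1.0001<1141/1140$. Smaller instances can be solved exactly. This proves part 2. ∎
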